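\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathcal R}
\newcommand{\Hs}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\Net}{\mathcal N}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Orb}{\mathcal O}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\bt}{\mathbf t}
\newcommand{\bc}{\mathbf c}
\newcommand{\avg}{\mathrm{AvgRank}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\tO}{\widetilde O}
\newcommand{\pbox}[1]{\leavevmode\begin{center}\fbox{\begin{minipage}{0.92\linewidth}#1\end{minipage}}\end{center}}

\begin{document}

\title{Optimal Capacity Expansion in the Many-to-one Stable Matching\\ with Exponent $B/2+O(\sqrt B)$ in the Input Size}
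\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner has $B$ extra seats to distribute among hospitals and wants the resulting stable matching to be as good as possible for the residents. The standard exact algorithm for fixed $B$ tries all of the roughly $m^B$ allocations, where $m$ is the number of hospitals.

First, we give a deterministic exact algorithm that, after reading the input, runs in time $B^{O(B)}P^{B/2+O(\sqrt B)}$. Here $P$ is the number of proposals in one run of deferred acceptance, which is at most the input size. Preferences are strict but otherwise arbitrary, and the objective may be the average rank, the size of the matching, or any sum of costs that respect the residents' preferences. In sparse markets, where $P=m^{1+o(1)}$, this asymptotically halves the exponent of exhaustive search. The proof shows that the effects of almost all the seats can be located two at a time, after which the problem splits into small independent parts.

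Second, we show that on sparse markets in which residents may remain unassigned, beating exponent $B$ for the \emph{removal} of $B$ seats would give an exponential improvement over exhaustive search for Max-SAT with clauses of unbounded width. Finally, we prove without any complexity assumption that, for fixed $B$, the maximum number of allocations that become strictly worse whenever up to about $\sqrt B$ seats are moved is $P^{B/2\pm O(\sqrt B)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Clearinghouses for school choice and medical residency compute stable matchings with the deferred acceptance (DA) algorithm of Gale and Shapley~\cite{GS62}. The algorithm takes the capacities as given, but in practice they are often a decision. A new seat admits one resident, who vacates a seat for another, and so on. A small budget of well-placed seats can therefore help many residents~\cite{BCLRT25}.

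Bobbio, Carvalho, Lodi and Torrico~\cite{BCLT22} initiated the complexity theory of this decision, both for adding and for removing $B$ seats. The expansion problem is NP-hard when $B$ is part of the input~\cite{BCLT22,CC23}. For fixed $B$, it is solved by running DA once for every allocation. The authors of~\cite{BCLT22} ask whether this search can be improved for one seat, and they close by asking what structure underlies capacity variation. We study the first question for larger budgets:
\begin{quote}
\it Can an optimal allocation of $B$ extra seats be found with an exponent substantially smaller than $B$?
\end{quote}
The difficulty is that seats are complements. Two seats of little value on their own can together unlock long cycles of improvements, and each seat can divert the chains started by the others. We show that the exponent can nevertheless be brought down to $B/2+O(\sqrt B)$, measured in the size of the input.

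Expansion and reduction are treated in parallel in~\cite{BCLT22}, so our second question is the following:
\begin{quote}
\it Does the same improvement apply when $B$ seats have to be removed?
\end{quote}
It does not, unless Max-SAT with clauses of unbounded width has a randomized algorithm exponentially faster than exhaustive search.

\subsection{Related Work}

The expansion problem comes from Bobbio et al.~\cite{BCLRT25}, who give integer programs and heuristics and apply them to Chilean school choice. Abe, Komiyama and Iwasaki~\cite{AKI22} use Monte Carlo tree search. Chen and Cs\'aji~\cite{CC23} study the number of seats needed to make a stable matching perfect or efficient. They observe that a constant budget can be handled in polynomial time, and they prove parameterized hardness results. Afacan, Dur and Van der Linden~\cite{ADV24} consider Pareto-undominated allocations, and Gokhale et al.~\cite{GSNV24} modify capacities to match a given pair. We are not aware of an earlier exact algorithm for the rank or cardinality objective whose exponent in the input size is $(1-\delta)B$ for a constant $\delta>0$.

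Our model of the market builds on the description of stable matchings as fixed points of networks of comparators, due to Subramanian~\cite{Sub94}, Mayr and Subramanian~\cite{MS92} and Feder~\cite{Fed92}, and on the monotone fixed-point approach of Adachi~\cite{Ada00}. Paths and cycles in the network correspond to vacancy chains~\cite{BRR97} and rotations~\cite{GI89}. The moves in our pairing lemma are inspired by the proposal sequences of Tan and Hsueh~\cite{TH95} for the roommates problem. The odd sets that obstruct the pairing resemble Tan's odd parties~\cite{Tan91} and Edmonds' blossoms~\cite{Edm65}.

The exponent $d/2$ is classical for problems on axis-parallel boxes in dimension $d$, such as finding a point that lies in the most boxes~\cite{OY91,Chan13}. Those algorithms partition space. Capacity expansion contains this problem, but it has no ambient space to partition, and our method is different.

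Our lower bound for reduction combines the splitting of variables into groups~\cite{Wil05} with Reed--Solomon tags. Karthik and Manurangsi~\cite{KM18} introduced such tags to force a closest pair to have one point in each of two classes, and we extend their device to $B$ classes. Several standard hypotheses of fine-grained complexity were refuted in preprints of 2026, including the weighted clique hypothesis~\cite{AV26}, the hyperclique hypothesis~\cite{Fis26} and the exponential time hypothesis for bounded-width formulas (see~\cite{KPSXZ26}). We assume none of them and state our hardness results as explicit reductions.

\subsection{Contributions and Organization}

Section~\ref{sec:prelim} defines the two problems and the parameter $P$, the number of proposals that DA makes before any capacity is changed.

Section~\ref{sec:exp} proves our main result, Theorem~\ref{thm:main}: under strict preferences, capacity expansion can be solved in time $B^{O(B)}P^{B/2+O(\sqrt B)}$ after reading the input. For example, take $n$ hospitals of capacity one and $n$ residents with independent, uniformly random complete lists. Then $P=O(n\log n)$ with high probability~\cite{Wil72}, and for fixed $B$ the time is $n^{B/2+O(\sqrt B)}$, although there are $\Theta(n^B)$ allocations. With $m$ hospitals and $P=m^{1+o(1)}$, the theorem improves on the $m^{B+1+o(1)}$ time of exhaustive search for every $B\ge4$. It gives no improvement for $B\le 3$, or when $P\ge m^2$, as in markets with few large hospitals.

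The central step is a pairing lemma (Lemma~\ref{lem:pairing}). We withdraw the seats of an optimal solution gradually, so that each starts a chain of rejections. The lemma shows that almost all chains can be made either to finish or to stop in pairs, while only small groups of chains interact on the way. The algorithm guesses one location per pair, rather than one per seat, and rebuilds each group independently.

Section~\ref{sec:red} treats capacity reduction with incomplete lists and unit capacities. Theorem~\ref{thm:red} shows that an exponent below $B$ in the input size, for any fixed $B\ge2$, would give a randomized $O(2^{(1-\delta)\nu})$ algorithm for Max-SAT with $\nu$ variables and up to $2^{\delta\nu}$ clauses, for some $\delta>0$.

Section~\ref{sec:ext} extends the algorithm to regional budgets. It also shows that the constant $1/2$ is intrinsic, in that it governs the maximum number of strict local optima (Theorem~\ref{thm:isolated}). Section~\ref{sec:concl} concludes, and Table~\ref{tab:results} summarizes the exponents.

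\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textsc{Problem} & \textsc{Enumeration} & \textsc{This paper}\\
\midrule
Expansion, rank or cardinality & $B+1$ & $\le\min\{2B/3+2,\ B/2+\sqrt{2B}+1\}$\\
Expansion with regional budgets & $B+1$ & the same bound\\
Reduction, rank & $B+1$ & $\ge B$, unless Max-SAT improves\\
Number of strict local optima & $B$ & $B/2\pm O(\sqrt B)$\\
\bottomrule
\end{tabular}
\caption{Exponents in the number of acceptable pairs, for fixed $B\ge2$. The last row refers to moves of up to about $\sqrt B$ seats.}
\label{tab:results}
\end{table}

\section{Preliminaries and Problem Definition}\label{sec:prelim}

An instance $\Gamma=\langle\R,\Hs,\succ,\bc\rangle$ has residents $\R$, hospitals $\Hs$, capacities $\bc\in\ZZ_+^{\Hs}$ and a set $\E$ of mutually acceptable pairs. Every agent has a nonempty strict preference list over its acceptable partners. A \emph{matching} $M\subseteq\E$ gives each resident at most one hospital and each hospital $j$ at most $c_j$ residents. A pair $(i,j)\in\E$ \emph{blocks} $M$ if $i$ is unassigned or prefers $j$ to $M(i)$, and $j$ has a free seat or prefers $i$ to one of its residents. A matching with no blocking pair is \emph{stable}.

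We write $\Gamma_{\bt}$ for the instance with capacities $\bc+\bt$. We use two classical facts~\cite{GS62,RS90}.
\begin{enumerate}
\item[(F1)] Resident-proposing DA computes in time $O(|\E|)$ a stable matching $M_{\bt}$ of $\Gamma_{\bt}$ that every resident weakly prefers to every other stable matching. The result does not depend on the order of the proposals.
\item[(F2)] If $\bt\le\bt'$, then every resident weakly prefers $M_{\bt'}$ to $M_{\bt}$.
\end{enumerate}

\paragraph{Notation} Lists are written from best to worst, and $[k]=\{1,\dots,k\}$. The notation $\tO$ hides polylogarithmic factors, and arithmetic on costs takes unit time. We let $P$ be the number of proposals of resident-proposing DA on $\Gamma$. Thus $P\le|\E|$, and if all residents are assigned, then $P$ is the sum of their ranks in $M_{\mathbf 0}$.

\subsection{Problem Definition}

A \emph{monotone cost} gives each resident $i$ numbers $f_i(1)\le f_i(2)\le\dots\le f_i(\varnothing)$. She pays $f_i(k)$ for her $k$-th choice and $f_i(\varnothing)$ for being unassigned, and $\cost(M)$ is the total payment. The objective $\avg$ of~\cite{BCLT22} is the case $f_i(k)=k$ and $f_i(\varnothing)=|\Hs|+1$. Maximum cardinality is the case $f_i(k)=0$ and $f_i(\varnothing)=1$. By (F1), $M_{\bt}$ has the least cost among the stable matchings of $\Gamma_{\bt}$.

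\begin{problem}[Capacity expansion]\label{prob:exp}
\pbox{\textsc{instance}: An instance $\Gamma$, a monotone cost and a budget $B$.\\
\textsc{task}: Find $\bt\in\ZZ_+^{\Hs}$ with $\sum_jt_j\le B$ that minimizes $\cost(M_{\bt})$.}
\end{problem}

\begin{problem}[Capacity reduction]\label{prob:red}
\pbox{\textsc{instance}: An instance $\Gamma$ and a budget $B\le\sum_jc_j$.\\
\textsc{task}: Find $\bt\in\ZZ_+^{\Hs}$ with $\bt\le\bc$ and $\sum_jt_j=B$ that minimizes $\avg(M_{-\bt})$.}
\end{problem}

Problem~\ref{prob:red} allows residents to become unassigned. This is the version that~\cite{BCLT22} models by an artificial hospital whose capacity cannot be reduced.\footnote{The allowance is needed. If the reduced capacities still sum to at least $|\R|$, then $M_{\mathbf0}$ leaves at least $B$ seats empty, and removing empty seats is optimal by (F2).}

\section{The Capacity Expansion Problem}\label{sec:exp}

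\begin{theorem}\label{thm:main}
Under strict preferences and any monotone cost, Problem~\ref{prob:exp} can be solved deterministically in time
\[
O(|\E|)+B^{O(B)}P^{B/2+O(\sqrt B)}.
\]
More precisely, for fixed $B$ and fixed odd $\kappa\ge1$, it can be solved in time
\[
O(|\E|)+\tO\bigl(P^{\,B/2+B/(2\kappa+4)+\kappa+1}\bigr).
\]
In particular, for $B\ge2$ the exponent is at most $\min\{2B/3+2,\ B/2+\sqrt{2B}+1\}$.
\end{theorem}

\paragraph{Seats cannot be valued separately} Consider four hospitals of capacity one and the lists
\[
\begin{array}{llll}
i_1:\ j_1,j_3\qquad & i_2:\ j_2,j_4\qquad & i_3:\ j_1,j_2\qquad & i_4:\ j_2,j_1\\
j_1:\ i_4,i_1,i_3 & j_2:\ i_3,i_2,i_4 & j_3:\ i_1 & j_4:\ i_2.
\end{array}
\]
Every resident gets her second choice. An extra seat at $j_1$ helps only $i_1$, and an extra seat at $j_2$ helps only $i_2$. The two seats together help all four residents, because $i_3$ and $i_4$ can now exchange places. The exchange that makes the seats complements also reveals where both of them are. Our proof turns this observation into a general principle.

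We first rewrite the market as a network through which seats flow. We then show that a flow can be cut into independent pieces, and that a suitable cut can be described by about $B/2$ locations.

\subsection{Design of the Network}

A \emph{network} is a finite directed multigraph, possibly with cycles, whose arcs are called \emph{wires} and have weights $\omega\ge0$. It has three kinds of vertices. An \emph{input} has one leaving wire and no other, and an \emph{output} has one entering wire and no other. A \emph{gate} has equally many entering and leaving wires, either one or two. The leaving wires of a gate are ordered and are called its \emph{exits}.

A \emph{flow} is a set $F$ of wires such that the $k$-th exit of a gate is in $F$ if and only if at least $k$ of the wires entering that gate are in $F$. The \emph{sources} of $F$ are the inputs whose wires are in $F$. Gates conserve flow, so a flow has as many output wires as sources.

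\begin{lemma}\label{lem:greatest}
For every set $X$ of inputs, there is a flow $F(X)$ with source set $X$ that contains every flow whose sources lie in $X$. It can be computed in linear time.
\end{lemma}

\begin{proof}
For a set $F$ of wires, let $\Phi(F)$ consist of the wires leaving $X$ and the $k$-th exits of the gates entered by at least $k$ wires of $F$. The map $\Phi$ is monotone, and its fixed points are the flows with source set $X$. By Tarski's theorem, its greatest fixed point contains every $F$ with $F\subseteq\Phi(F)$. This includes every flow whose sources lie in $X$. To compute it, start with all wires and repeatedly delete a wire of $F\setminus\Phi(F)$. Each deletion affects at most one gate.
\end{proof}

A \emph{sorter} is an acyclic arrangement of gates with $r$ entering and $r$ ordered leaving wires, such that the $k$-th leaving wire carries flow exactly when at least $k$ entering wires do. A gate with two exits is a comparator on zeros and ones, so Batcher's sorting network~\cite{Bat68} gives a sorter with $O(r\log^2r)$ gates.

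\begin{lemma}\label{lem:network}
In time $O(|\E|+P\log^2P)$, one can build a network $\Net$ with $N=O(P\log^2P)$ wires, with ordered outputs and with inputs labelled by hospitals, such that the following hold.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that $\cost(M_{\bt})=C-\omega(F(X))$ whenever $X$ contains exactly $t_j$ inputs labelled $j$ for every $j$.
\item[(ii)] Raising $t_j$ beyond the number of inputs labelled $j$ does not change $M_{\bt}$.
\item[(iii)] The output wires of a flow with $b$ sources are the first $b$ output wires.
\end{enumerate}
\end{lemma}

\begin{proof}
Keep only the $P$ pairs along which DA proposes in $\Gamma$. By (F2), DA uses no other pair in $\Gamma_{\bt}$ when $\bt\ge\mathbf0$, so $M_{\bt}$ is unchanged. Let $d_j$ be the length of the remaining list of $j$, and drop the hospitals with $d_j=0$. Capacity above $d_j$ has no effect, so we may assume $c_j\le d_j$.

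\emph{Hospitals.} Hospital $j$ has $d_j$ inputs, which represent seats, and a sorter. The sorter is entered by these input wires and by one \emph{refusal} wire from each resident on its list who does not rank $j$ first. Its first $d_j$ leaving wires are \emph{offers} to the residents on its list, in order of preference. Its other leaving wires go to outputs.

\emph{Residents.} Let $i$ have the list $j_1,\dots,j_\ell$, and let $z_1$ be the offer from $j_1$. For $k=2,\dots,\ell$, a gate is entered by $z_{k-1}$ and by the offer from $j_k$. Its first exit is $z_k$, and its second exit is the refusal to $j_k$. The wire $z_\ell$ goes to an output. Thus $z_k$ carries flow exactly when $i$ has an offer from one of her first $k$ choices, and she refuses all offers except the best. Give $z_k$ the weight $f_i(k+1)-f_i(k)$ for $k<\ell$, and give $z_\ell$ the weight $f_i(\varnothing)-f_i(\ell)$. All other weights are zero.

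\emph{Flows and stable matchings.} Consider a flow $F$ with $c'_j$ sources at each hospital $j$, and let $M$ assign each resident to her best offer. Then $\cost(M)=\sum_if_i(\varnothing)-\omega(F)$. A hospital that receives $r$ refusals makes $\min\{d_j,c'_j+r\}$ offers, so it has at most $c'_j$ residents. If $i$ prefers $j$ to her assignment, then $j$ made her no offer. Hence $j$ is full, and it prefers all its residents to $i$. So $M$ is stable for the capacities $\bc'$.

Conversely, let $M$ be stable for $\bc'$. Let each full hospital make offers down to its worst assigned resident (none if its capacity is zero), and let every other hospital make all its offers. By stability, the best offer of each assigned resident $i$ is $M(i)$, and unassigned residents have no offer. A hospital with $r$ refusals then makes exactly $\min\{d_j,c'_j+r\}$ offers, so these offers extend to a flow. Since weights are nonnegative, the greatest flow corresponds to a stable matching of least cost.

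\emph{Removing the existing seats.} Let $X_0$ contain $c_j$ inputs of each hospital $j$. Delete the wires of $F(X_0)$ and then all isolated vertices. What remains is a network, in which $G$ is a flow exactly when $G\cup F(X_0)$ was a flow. By Lemma~\ref{lem:greatest}, its greatest flow with source set $X$ is $F(X_0\cup X)\setminus F(X_0)$. This gives (i) and (ii). For (iii), pass all the remaining output wires through one more sorter, whose new wires have weight zero.
\end{proof}

It remains to maximize $\omega(F(X))$ over the sets $X$ of at most $B$ inputs of $\Net$.

\subsection{Useful Lemmata}

\paragraph{Cuts} For a set $Y$ of wires, the network $\Net_Y$ is obtained by cutting each $y\in Y$ in two. The half $y^-$ runs from the tail of $y$ to a new output and has weight $\omega(y)$. The half $y^+$ runs from a new input to the head of $y$ and has weight zero. Let $Y^+$ be the set of new inputs, and let $F_Y(\cdot)$ denote greatest flows in $\Net_Y$. For a set $X$ of original inputs, put
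\[
G_Y=F_Y(Y^+),\qquad D_Y(X)=F_Y(Y^+\cup X)\setminus G_Y .
\]
We say that $X$ \emph{feeds} $Z\subseteq Y$ if the output wires in $D_Y(X)$ are exactly $\{y^-:y\in Z\}$. In that case $|X|=|Z|$.

A \emph{$\kappa$-certificate} consists of a set $Y$, a partition of $Y$ into parts $Y_1,\dots,Y_r$ of size at most $\kappa$, and sets $X_1,\dots,X_r$ such that $X_s$ feeds $Y_s$. Its \emph{value} is
\[
\omega(G_Y)+\sum_{s=1}^r\omega(D_Y(X_s)).
\]
The definition imposes no compatibility between different sets $X_s$. The next lemma shows that none is needed.

\begin{lemma}\label{lem:sound}
In every certificate, the sets $X_s$ are pairwise disjoint, and $\omega(F(X_1\cup\dots\cup X_r))$ is at least the value of the certificate.
\end{lemma}

\begin{proof}
If a wire $w\notin G_Y$ enters a gate, then that gate has an exit outside $G_Y$. Let $\nxt(w)$ be the earliest such exit. The map $\nxt$ has no cycle. Indeed, the wires of a cycle would leave distinct gates, and adding them to $G_Y$ would give a larger flow with the same sources. So iterating $\nxt$ from any wire outside $G_Y$ ends at an output wire.

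Write $D_s=D_Y(X_s)$. Since $G_Y\cup D_s$ is a flow, $D_s$ is closed under $\nxt$. If $D_s$ and $D_{s'}$ shared a wire or entered a common gate, they would therefore share an output wire. This is impossible for $s\ne s'$, because $Y_s\cap Y_{s'}=\emptyset$. Moreover, by conservation, $D_s$ leaves a gate only if it also enters it.

Hence the sets $D_s$ are disjoint and touch disjoint sets of gates. It follows that the $X_s$ are disjoint and that $G_Y\cup D_1\cup\dots\cup D_r$ is a flow. This flow contains both halves of each $y\in Y$. Joining the halves gives a flow of $\Net$ with source set $\bigcup_sX_s$, whose weight is the value of the certificate.
\end{proof}

\paragraph{Markings} Fix a flow $F$ with $b$ sources. A \emph{junction} is a gate entered by two wires of $F$. A \emph{thread} is a directed walk in $F$ that starts at a source or a junction, ends at a junction or an output, and has no junction in its interior. It has a \emph{tail end} and a \emph{head end}, which may be at the same junction. The wires of $F$ that lie on no thread form cycles without junctions.

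Four thread ends meet at a junction. We call the two entering ends $p$ and $q$, in either order. We call the end on the \emph{second} exit $u$, and the end on the first exit $v$. A \emph{marking} is a set of ends that contains every end at a source and has, at every junction, one of the patterns
\[
\emptyset,\qquad\{p,u\},\qquad\{q,u\},\qquad\{p,q\},\qquad\{p,q,u,v\}.
\]
A junction with pattern $\{p,q\}$ is a \emph{wall}. Informally, marks record flow that has been withdrawn, starting from the sources. A junction loses its second exit before its first, and a wall is a place where two withdrawals stop together.

A thread is a \emph{token} if only its tail end is marked, and a \emph{hole} if only its head end is marked. Tokens and holes are called \emph{defects}. Join two marked ends if they belong to the same thread, or if they meet at a junction that is not a wall. The resulting connected components are the \emph{clusters}. A marking is \emph{small} if every cluster contains at most $\kappa$ ends at sources, and \emph{good} if it is small and has no hole.

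\begin{lemma}[Pairing lemma]\label{lem:pairing}
For odd $\kappa\ge1$, every flow with $b$ sources has a good marking with at most $b/(\kappa+2)$ tokens.
\end{lemma}

\begin{proof}
Marking only the ends at sources is good. Let $\sigma$ be the least number of tokens in a good marking, and assume $\sigma\ge1$. We will give each token its own set of at least $\kappa+2$ sources.

\medskip\noindent\emph{Step 1: moves.}
A \emph{state} is a small marking with exactly $\sigma$ defects, one of which is designated \emph{active}. The other defects are \emph{passive} and must be tokens. A \emph{move} changes the pattern at one junction according to the following table. It flips one end of the active thread and one further end, whose thread becomes active.
\begin{center}
\begin{tabular}{llll}
\toprule
Move & Active thread & Change of pattern & New active thread\\
\midrule
advance & token entering at $p$ & $\emptyset\to\{p,u\}$ & token leaving at $u$\\
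stop & token entering at $p$ & $\{q,u\}\to\{p,q\}$ & hole leaving at $u$\\
pass & token entering at $p$ & $\{q,u\}\to\{p,q,u,v\}$ & token leaving at $v$\\
erase & hole entering at $p$ & $\{p,u\}\to\emptyset$ & hole leaving at $u$\\
erase & hole entering at $p$ & $\{p,q,u,v\}\to\{q,u\}$ & hole leaving at $v$\\
release & hole entering at $p$ & $\{p,q\}\to\{q,u\}$ & token leaving at $u$\\
retreat & token leaving at $u$ & $\{p,u\}\to\emptyset$ & token entering at $p$\\
retreat & token leaving at $u$ or $v$ & $\{p,q,u,v\}\to\{p,q\}$ & hole on the other exit\\
\bottomrule
\end{tabular}
\end{center}
A pass is allowed only if the resulting marking is small. All other moves are always allowed.

There is no passive hole, so when a move marks a leaving end, the head end of that thread is unmarked after the move. It follows that only a pass can merge clusters, and every allowed move preserves smallness. The further end never belongs to a passive token, since the move would then produce a good marking with $\sigma-2$ tokens. Hence moves lead from states to states, as the last column describes, and they do not change the passive tokens.

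The active thread never ends at an output, since flipping that end would give a good marking with $\sigma-1$ tokens. The table then shows that every state has an allowed move at the head of its active thread. If the active thread is a token that starts at a junction, there is also an allowed move at its tail.

\medskip\noindent\emph{Step 2: territories.}
A \emph{closed class} is a strongly connected component of the finite graph of states and allowed moves that no move leaves. Every state can reach a closed class. Let $\Orb$ be one. Its \emph{territory} $T$ is the set of junctions at which some move of $\Orb$ is made. Call a thread \emph{internal} if it ends in $T$ and starts in $T$ or at a source, and let $I(T)$ be the set of sources of internal threads. Every move of $\Orb$ lies on a closed walk, so an end that is flipped in $\Orb$ is flipped in both directions. We prove four properties.

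\smallskip
(a) \emph{For every $g\in T$, some state of $\Orb$ has pattern $\emptyset$ at $g$ and an active token entering $g$.}

Every move flips a leaving end, so some move of $\Orb$ marks a leaving end at $g$. If it is a pass, it can be followed by a retreat, which flips $u$. So in every case some move of $\Orb$ marks $u$ at $g$. That move is an advance or a release, and following it by a retreat gives the required state.

\smallskip
(b) \emph{If an end at $T$ is marked in some state of $\Orb$, then its thread is internal.}

By (a), this end is flipped in $\Orb$, so its thread is active in some state of $\Orb$. We check that every such thread is internal. There is a move at its head, so it ends in $T$. If it is a token, it starts at a source or there is a move at its tail. If it is a hole, any move of $\Orb$ that leads to this state was made at its tail. This proves (b). In particular, a cluster with an end in $T\cup I(T)$ has all its ends there.

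\smallskip
(c) \emph{No passive token has an end at $T$.}

Its tail end is always marked, so by (a) that end is not at $T$. Suppose that its head end is at $g\in T$. In the state given by (a), two tokens enter $g$. Making $g$ a wall gives a good marking with $\sigma-2$ tokens, which is impossible.

\smallskip
(d) $|I(T)|\ge\kappa+2$.

Take a state of $\Orb$ with an active token. By (c), this token is the only defect among the internal threads. So on these threads, marked tail ends outnumber marked head ends by one. A junction has equally many marked entering and leaving ends, except that a wall has two more entering ends. With (b), this gives $|I(T)|-2W=1$, where $W$ is the number of walls in $T$. Hence $|I(T)|$ is odd.

Suppose that $|I(T)|\le\kappa$. By (b), every pass from a state of $\Orb$ is then allowed, so an active token can always advance or pass. Each of these moves marks two more ends and leaves an active token. This cannot continue forever. Therefore $|I(T)|>\kappa$, and (d) follows because both numbers are odd.

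\medskip\noindent\emph{Step 3: disjoint territories.}
We show by induction on $k\le\sigma$ that there are closed classes $\Orb_1,\dots,\Orb_k$ with disjoint territories $T_1,\dots,T_k$, and a good marking $\mu$ with $\sigma$ tokens that agrees on each $T_i$ with some state of $\Orb_i$. The case $k=0$ is trivial. Let $k<\sigma$. By (c), only $k$ tokens of $\mu$ are internal to these territories. Make another token active.

We claim that no sequence of moves from this state contains a move at $T_1\cup\dots\cup T_k$. Otherwise, consider the moment just before the first such move, say at $g\in T_i$. The patterns on $T_i$ are still those of $\mu$. The active thread is not internal to $T_i$, because it is either the initially chosen token or has an end at the junction of the preceding move. By (b), its end at $g$ is unmarked. By the table, it must be a token entering $g$.

Now replace the patterns on $T_i$ by those of the state of $\Orb_i$ given by (a) for $g$. By (b), this changes only threads internal to $T_i$ and clusters inside $T_i\cup I(T_i)$, so the marking remains small. By (c), exactly one internal thread is a defect, namely a token entering $g$. Thus $g$ has pattern $\emptyset$ and two entering tokens. Making it a wall gives a good marking with $\sigma-2$ tokens. This contradiction proves the claim.

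Let $\Orb_{k+1}$ be a closed class reachable from our state. By the claim, its territory is disjoint from $T_1,\dots,T_k$, and its states agree with $\mu$ on those sets. Any of its states with an active token serves as the next marking $\mu$.

We obtain $\sigma$ disjoint territories. The sets $I(T_i)$ are then disjoint too, and (d) gives $\sigma(\kappa+2)\le b$.
\end{proof}

We now turn a good marking into a certificate. Put
\[
\beta=\Bigl\lfloor \frac B2+\frac{B}{2\kappa+4}\Bigr\rfloor .
\]
A \emph{location} is either a single wire or the pair of wires entering a gate with two exits. Let $\Y$ be the family of all sets of at most $B$ wires that are the union of at most $\beta$ locations and some of the first $B$ output wires. Then
\begin{equation}\label{eq:count}
|\Y|\le2^B(2N+1)^{\beta}.
\end{equation}

\begin{lemma}\label{lem:complete}
Let $\kappa$ be odd. For every set $X$ of at most $B$ inputs of $\Net$, there is a $\kappa$-certificate with $Y\in\Y$, with $\bigcup_sX_s=X$ and with value $\omega(F(X))$.
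\end{lemma}

\begin{proof}
Take the marking of $F=F(X)$ given by Lemma~\ref{lem:pairing}. Say it has $\sigma$ tokens and $W$ walls. Let $Y$ contain the last wire of every token, and the last wire of every thread with a marked head end at a wall or an output. Let $\hat F$ be the flow of $\Net_Y$ obtained from $F$ by cutting the wires of $Y$.

For a cluster $Q$, let $E_Q$ consist of the wires of $\hat F$ on the threads whose tail end is in $Q$, excluding the halves $y^+$. Let $E_0$ be the rest of $\hat F$. It contains every $y^+$, no $y^-$ and no wire leaving an original input.

The union of $E_0$ with any collection of the sets $E_Q$ is a flow. To see this, we check each kind of gate used by $F$.
\begin{itemize}
\item At a gate that is not a junction, the two wires of $\hat F$ lie in the same set.
\item At a junction with pattern $\emptyset$ or $\{p,q\}$, all four wires lie in $E_0$.
\item At a junction with pattern $\{p,u\}$, the set $E_0$ contains one entering wire and the first exit. A single set $E_Q$ contains the other two wires.
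\item At a junction with pattern $\{p,q,u,v\}$, a single set $E_Q$ contains all four wires.
\end{itemize}
By conservation, each $E_Q$ has as many input wires as output wires, and its output wires have the form $y^-$. Add to $E_0$ every $E_Q$ that has no input wire. Call the remaining sets $E_1,\dots,E_r$. Let $X_s$ be the set of inputs used by $E_s$, and let $Y_s=\{y:y^-\in E_s\}$. The sets $X_s$ partition $X$, the sets $Y_s$ partition $Y$, and $|Y_s|=|X_s|\le\kappa$.

Lemma~\ref{lem:greatest} gives $E_0\subseteq G_Y$ and $E_0\cup E_s\subseteq F_Y(Y^+\cup X_s)$. In each inclusion the two flows have the same sources, and hence the same output wires. So $X_s$ feeds $Y_s$. The inclusions also give $\hat F\subseteq G_Y\cup\bigcup_sD_Y(X_s)$. The value of the certificate is therefore at least $\omega(F)$, and Lemma~\ref{lem:sound} gives equality.

Finally, $2W+\sigma\le|Y|=|X|\le B$ and $\sigma\le B/(\kappa+2)$. Hence $W+\sigma\le\lfloor(B+\sigma)/2\rfloor\le\beta$. Each wall and each token is one location. The other wires of $Y$ are output wires of $F$, which are among the first $B$ by Lemma~\ref{lem:network}(iii). Thus $Y\in\Y$.
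\end{proof}

\subsection{The Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Build the network of Lemma~\ref{lem:network}. For each $Y\in\Y$, do the following.
\begin{enumerate}
\item Compute $G_Y$, and compute $D_Y(X)$ for every set $X$ of at most $\kappa$ original inputs.
\item For each $Z\subseteq Y$ with $|Z|\le\kappa$, keep a set $X$ that feeds $Z$ and maximizes $\omega(D_Y(X))$, if there is one.
\item By dynamic programming over the subsets of $Y$, find a partition of $Y$ that gives a $\kappa$-certificate of maximum value, if there is one.
\end{enumerate}
Return the allocation given by $\bigcup_sX_s$ for the best certificate found. It uses $|Y|\le B$ seats. By Lemma~\ref{lem:complete}, the value of this certificate is at least $\max_{|X|\le B}\omega(F(X))$. By Lemma~\ref{lem:sound}, the returned set attains this value. The allocation is therefore optimal by Lemma~\ref{lem:network}.

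Each $Y$ takes time $2^{O(B)}N^{\kappa+1}$, so by~\eqref{eq:count} the total is $2^{O(B)}N^{\beta+\kappa+1}$. Since $N=O(P\log^2P)$, this gives the bound for fixed $B$ and $\kappa$. The choice $\kappa=1$ gives the exponent $2B/3+2$. For $B\ge2$, let $\kappa$ be the least positive odd integer with $\kappa+2\ge\sqrt{B/2}$. Then $\kappa\le\sqrt{B/2}$, and the exponent is at most $B/2+\sqrt{2B}+1$. The bound for general $B$ follows from $(\log P)^{O(B)}\le B^{O(B)}P$.
\end{proof}

\section{The Capacity Reduction Problem}\label{sec:red}

In the example of Section~\ref{sec:exp}, an exchange takes place only if \emph{all} of several seats are added. When seats are removed, an exchange can instead be forced by \emph{any} one of many removals, so it says little about which removal was made. This difference leads to the following result.

\begin{theorem}\label{thm:red}
Let $B\ge2$ and $0<\varepsilon<1$. Suppose that Problem~\ref{prob:red} with budget $B$, unit capacities and incomplete lists can be solved in time $O(|\E|^{B-\varepsilon})$. Then there is $\delta>0$ such that Max-SAT with $\nu$ variables and at most $2^{\delta\nu}$ clauses of arbitrary width can be solved by a randomized algorithm with bounded error in time $O(2^{(1-\delta)\nu})$.
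\end{theorem}

We know of no such Max-SAT algorithm, even for formulas with polynomially many clauses. The subexponential algorithms described in~\cite{KPSXZ26} concern formulas of bounded width.

The proof goes through \emph{minimum $B$-union}: given sets $S_a\subseteq U$ indexed by $a\in A$, choose $B$ distinct indices whose sets have the smallest union. The size of an instance is $|A|+|U|+\sum_a|S_a|$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:union}
Let $B\ge 2$ and $0<\varepsilon<1$. If minimum $B$-union on instances of size $s$ can be solved in time $O(s^{B-\varepsilon})$, then the conclusion of Theorem~\ref{thm:red} holds.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
We reduce minimum $B$-union to Problem~\ref{prob:red} with a linear increase in size. Let $\Lambda=2|U|+B+1$. For $a\in A$, $e\in U$ and $k\in\ZZ/\Lambda\ZZ$, create the following residents (left) and hospitals of capacity one (right):
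\[
\begin{array}{ll@{\qquad\qquad}ll}
r_a: & h_a,\ \{p_e:e\in S_a\} & h_a: & r_a\\
y_e: & p_e,\ p'_e,\ g_1 & p_e: & y'_e,\ \{r_a:e\in S_a\},\ y_e\\
y'_e: & p'_e,\ p_e,\ g_1 & p'_e: & y_e,\ y'_e\\
z_k: & g_k,\ g_{k+1} & g_k: & z_{k-1},\ z_k\qquad(k\ne1)\\
&& g_1: & z_0,\ \{y_e,y'_e:e\in U\},\ z_1.
\end{array}
\]
A set in braces is listed in any strict order.

First choices give a bijection between residents and hospitals. So after $B$ hospitals are closed, DA fills every open hospital and leaves exactly $B$ residents unassigned. The objective is $|\R|+B|\Hs|+\Delta$, where $\Delta$ is the sum of $(\text{rank}-1)$ over the assigned residents.

Suppose first that the closed hospitals are $h_a$ for $a\in A'$. Each $r_a$ with $a\in A'$ proposes to the hospitals $p_e$ with $e\in S_a$. If $p_e$ holds $y'_e$, it rejects her. Otherwise she displaces $y_e$, who displaces $y'_e$ from $p'_e$, who in turn displaces $r_a$ from $p_e$. In the end, these residents $r_a$ are unassigned, and $y_e$ and $y'_e$ have exchanged places exactly for $e\in\bigcup_{a\in A'}S_a$. Hence
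\[
\Delta=2\Bigl|\bigcup_{a\in A'}S_a\Bigr|\le2|U|.
\]

Suppose instead that some other hospital is closed. A resident $r_a$ keeps $h_a$ if it is open, so some $y_e$, $y'_e$ or $z_k$ is unassigned. If it is $y_e$ or $y'_e$, then $g_1$ rejected her and does not hold $z_1$. In every case, some $z_k$ is not assigned to $g_k$. She then proposed to $g_{k+1}$, so $z_{k+1}$ is not assigned to $g_{k+1}$. Going around the cycle, no $z_k$ gets her first choice, and $\Delta\ge\Lambda-B>2|U|$.

An optimal reduction therefore closes $B$ hospitals $h_a$ whose sets have the smallest union. Lemma~\ref{lem:union} completes the proof.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Budgets for a Partition of the Hospitals}

In~\cite{BCLT22}, the hospitals may also be partitioned into regions $\Hs_1,\dots,\Hs_q$, with the constraints $\sum_{j\in\Hs_k}t_j\le B_k$.

\begin{corollary}
For every monotone cost, the bounds of Theorem~\ref{thm:main} hold for capacity expansion with regional budgets, where $B=\sum_kB_k$.
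\end{corollary}

\begin{proof}
The \emph{type} of a set of inputs is the vector that counts its members in each region. At most $\prod_k(B_k+1)\le2^B$ types respect the budgets. In step 2 of the algorithm, keep a best set for each $Z$ and each such type. In step 3, also record the sum of the types used. The sets of a certificate are disjoint by Lemma~\ref{lem:sound}, so this sum is the type of their union. Lemma~\ref{lem:complete} applies to every feasible $X$, and the time grows by a factor $2^{O(B)}$.
\end{proof}

\subsection{The Number of Locally Optimal Allocations}

An allocation of $B$ seats is \emph{$\kappa$-isolated} if every other allocation obtained from it by moving at most $\kappa$ seats has strictly larger cost.

\begin{theorem}\label{thm:isolated}
Fix $B\ge2$ and a positive odd $\kappa<B$.
\begin{enumerate}
\item[(i)] For every instance and monotone cost, there are $\tO(P^{B/2+B/(2\kappa+4)})$ allocations that are $\kappa$-isolated.
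\item[(ii)] For every $\varepsilon>0$, there are instances with arbitrarily large $P$ that have at least $P^{(B-\kappa)/2-\varepsilon}$ such allocations for $\avg$.
\end{enumerate}
For $\kappa=\Theta(\sqrt B)$, both exponents are $B/2\pm O(\sqrt B)$.
\end{theorem}

Part (ii) uses boxes. A \emph{dyadic interval} is an interval obtained from $[2^h]$ by repeated halving, and a \emph{dyadic box} is a product of such intervals. The \emph{depth} of a point is the number of boxes containing it, counted with multiplicity. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:boxes}
Fix $B\ge2$. Given $L$ dyadic boxes in $[2^h]^B$ with $h\ge1$, one can build in time $\tO(L+2^h)$ an instance with $\tO(L+2^h)$ residents, each with a list of length two, and with distinct hospitals $j_{k,a}$ for $k\in[B]$ and $a\in[2^h]$, that has the following property. The optimal solutions of Problem~\ref{prob:exp} for $\avg$ are exactly the allocations that give one seat to each of $j_{1,x_1},\dots,j_{B,x_B}$, where $x$ is a point of maximum depth.
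\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:isolated}]
(i) We may assume $|\Hs|\ge2$. An isolated allocation gives no hospital more seats than it has inputs in $\Net$, since by Lemma~\ref{lem:network}(ii) and (F2) a surplus seat could be moved at no loss. So it comes from a set of $B$ inputs. Take the certificate of Lemma~\ref{lem:complete} for this set.

Suppose that two different isolated allocations have certificates with the same $Y$ and the same partition. For some part $Y_s$, their feeding sets $X_s$ and $X'_s$ have different numbers of inputs at some hospital. Exchanging $X_s$ and $X'_s$ gives two certificates with the same total value as before. Each new allocation differs from the corresponding old one by moving between $1$ and $\kappa$ seats. By Lemma~\ref{lem:sound}, at least one of these two changes does not increase the cost, which contradicts isolation. Hence there are at most $B^B|\Y|$ isolated allocations, and~\eqref{eq:count} gives the bound.

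(ii) Let $d$ be a large constant, let $s$ be a power of two, and put $n=s^d$. Identify $[n]$ with $[s]^d\subseteq\ZZ^d$. For $x\in[n]^B$, define
\[
\Psi(x)=\Bigl(\sum_{k=1}^Bk^{r}x_k\Bigr)_{r=0}^{\kappa-1}\in\ZZ^{d\kappa}.
\]
This map takes $O(n^\kappa)$ values, so some value $z$ has $\Omega(n^{B-\kappa})$ preimages. Any $\kappa$ columns of the Vandermonde matrix $(k^r)$ are independent, so two preimages differ in more than $\kappa$ of their $B$ coordinates.

Expanding the square gives $\|\Psi(x)-z\|^2=\sum_{k<l}Q_{kl}(x_k,x_l)$, where the $Q_{kl}$ are integer-valued and $|Q_{kl}|\le Cs^2$ for an integer constant $C$. For all $k<l$ and $a,a'\in[n]$, take $Cs^2-Q_{kl}(a,a')$ copies of the dyadic box $\{x:x_k=a,\ x_l=a'\}$. The points of maximum depth are exactly the preimages of $z$.

Lemma~\ref{lem:boxes} now gives an instance with $P=\tO(n^{2+2/d})$ and $\Omega(n^{B-\kappa})$ optimal allocations. Passing from one of them to another requires moving more than $\kappa$ seats, so all of them are $\kappa$-isolated. Taking $d$ large enough proves the claim.
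\end{proof}

Lemma~\ref{lem:boxes} also shows what a faster algorithm would have to achieve. After its coordinates are replaced by their ranks, each of $L$ arbitrary boxes in $\mathbb R^B$ splits into $O(\log^BL)$ disjoint dyadic boxes. So maximum depth reduces to Problem~\ref{prob:exp} with $|\E|=\tO(L)$. As in~\cite{Chan10}, detecting a $B$-clique in a graph with $n$ vertices is a depth problem with $O(n^2)$ boxes: take the box $\{x:x_k=a,\ x_l=a'\}$ for all $k<l$ and all adjacent $a,a'$. Thus an algorithm for Problem~\ref{prob:exp} with exponent $\alpha\ge1$ detects $B$-cliques in time $\tO(n^{2\alpha})$. Any exponent below $B/2$ would beat exhaustive search for cliques by a polynomial factor. Fast matrix multiplication does achieve this for cliques, so we do not claim that $1/2$ is optimal for all algorithms.

\section{Conclusions}\label{sec:concl}

Extra seats interact in complicated ways, but their interactions can be described by about one location for every two seats. This gives an exact algorithm for capacity expansion with exponent $B/2+O(\sqrt B)$ in the input size, and a nearly tight bound on the number of strict local optima. Capacity reduction admits no such algorithm unless Max-SAT with clauses of unbounded width can be solved exponentially faster than by exhaustive search. Under that condition, the two directions of capacity variation have different complexity.

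Three questions remain. The first is whether the term $O(\sqrt B)$ can be replaced by a constant, which would matter for small budgets. The second is whether exhaustive search can be improved in the same way for the rank objective when there are few large hospitals. The third is whether the result extends to hospitals with general substitutable and size-monotone choice functions, for which our network is not available.

\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:union}}

\begin{proof}
Choose an integer $d\ge2$ with $(1+2/d)(B-\varepsilon)\le B-\varepsilon/2$, and put $\delta=\min\{1/(Bd),\ \varepsilon/(2B)\}$. Consider a formula with $\nu$ variables and $m\le2^{\delta\nu}$ clauses. Split the variables into $B$ groups of almost equal size. Let $A_k$ be the set of assignments to group $k$, and let $A$ be the disjoint union of the $A_k$. With $n=2^{\lceil\nu/B\rceil}$, we have $|A_k|\le n$ and $m\le n^{1/d}$.

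\emph{Clause elements.} Create an element $(C,\pi)$ for every clause $C$ and every nonzero $\pi\in\{0,1\}^B$. For $a\in A_k$, put $(C,\pi)$ in $S_a$ if $\pi_k$ differs from the indicator that $a$ satisfies $C$. If one assignment is chosen from each group, their union misses exactly one element of each satisfied clause and no element of any other clause. So it contains $(2^B-1)m$ clause elements, minus the number of satisfied clauses.

\emph{Tags.} We now force one choice from each group. Let $q=\Theta(n^{1/d})$ be a prime with $q^d\ge n$, and let $V$ be the space of polynomials of degree at most $d$ over $\mathbb F_q$. Within each group, give the assignments $a$ distinct polynomials $\lambda_a$ of degree less than $d$. Choose $\psi_1,\dots,\psi_B\in V$ independently and uniformly, and put $\varphi_a=\psi_k+\lambda_a$ for $a\in A_k$. Create $2^Bm$ elements for each point of $\mathbb F_q^2$, and add to $S_a$ the elements of all points on the graph of $\varphi_a$. The instance has size $O(nqm+q^2m)=O(n^{1+2/d})$.

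Fix an optimal assignment $(a_1,\dots,a_B)$. Call the random choice \emph{successful} if every difference $\varphi_{a_k}-\varphi_{a_l}$ with $k\ne l$ has degree $d$ and $d$ distinct roots in $\mathbb F_q$, and no three of these $B$ graphs share a point.

Suppose that the choice is successful. The $\psi_k$ then have distinct coefficients of degree $d$. So two graphs share at most $d$ points, and two graphs from the same group share at most $d-1$. Any $B$ graphs therefore cover at least $Bq-d\binom B2$ points, and strictly more if two come from the same group. The graphs of $a_1,\dots,a_B$ attain this bound. One point has more elements than all the clauses together. Hence a minimum union takes one assignment from each group and satisfies the maximum number of clauses.

\emph{Probability of success.} The polynomials $\varphi_{a_1},\dots,\varphi_{a_B}$ are independent and uniform in $V$. Three of their graphs share a point with probability at most $\binom B3/q$.

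Let $S\subseteq V$ be the set of polynomials of degree $d$ with $d$ distinct roots in $\mathbb F_q$. Its density $\rho=(q-1)\binom qd/q^{d+1}$ tends to $1/d!$. The eigenvalues of the Cayley graph of $V$ generated by $S$ are indexed by the linear functionals on $V$, and their squares sum to $|V||S|$. Since $S$ is invariant under nonzero scalars, the $q-1$ nonzero multiples of a nonzero functional have the same eigenvalue. Every nontrivial eigenvalue thus has absolute value at most $|V|/\sqrt{q-1}$. By the expander mixing lemma~\cite{HLW06}, for all $V_1,V_2\subseteq V$ and independent uniform $\varphi,\varphi'\in V$,
\[
\Bigl|\Pr[\varphi\in V_1,\ \varphi'\in V_2,\ \varphi-\varphi'\in S]-\rho\,\Pr[\varphi\in V_1,\ \varphi'\in V_2]\Bigr|\le\frac1{\sqrt{q-1}}.
\]
Apply this to the $\binom B2$ differences one at a time, conditioning each time on the other $B-2$ polynomials. All the differences lie in $S$ with probability $\rho^{\binom B2}\pm O(q^{-1/2})$. For large $\nu$, the probability of success is therefore at least a positive constant.

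Repeat the construction a constant number of times and return the best assignment found. The total time is $O(n^{B-\varepsilon/2})=O(2^{(1-\delta)\nu})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:boxes}}

\begin{proof}
\emph{Markets from digraphs.} Consider a loopless digraph in which the arcs leaving each vertex are ordered. Make each vertex a hospital whose capacity is its in-degree. Make each arc from $j$ to $j'$ a resident with the list $j,j'$. A hospital ranks its entering arcs first and then its leaving arcs in order.

In a stable matching of $\Gamma_{\bt}$ every resident is assigned, since otherwise she would block with her second choice. Let $A$ be the set of arcs whose residents get their first choice. Then $\avg=2|\R|-|A|$, and hospital $j$ has $c_j+\mathrm{out}_A(j)-\mathrm{in}_A(j)$ residents. Such an assignment is a stable matching exactly when, for every $j$,
\begin{equation}\label{eq:rule}
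\text{the arcs of $A$ leaving $j$ are its first $\min\{\mathrm{outdeg}(j),\ \mathrm{in}_A(j)+t_j\}$ leaving arcs.}
\end{equation}
So the task is to maximize $|A|$ subject to~\eqref{eq:rule}.

\emph{The digraph.} For each axis $k$ and dyadic interval $J$, create a directed path with an interior vertex $(Q,k)$ for every box $Q$ whose $k$-th side is $J$. The paths of the two halves of $J$ end at the first vertex of the path of $J$. This gives one tree per axis, directed towards its root. The leaf $j_{k,a}$ is the first vertex of the path of $\{a\}$. Insert unlabelled vertices so that each leaf is followed by at least $B$ arcs before any vertex $(Q,k)$.

Next, make all routes from a leaf to the root of a given tree equally long. Working upwards, lengthen the shorter branch at each merge by the difference in heights. This difference is at most the original size of the subtree, so the total size grows by a factor $O(h)$.

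For each box $Q$, add the cycle $(Q,1)\to(Q,2)\to\dots\to(Q,B)\to(Q,1)$. At each of its vertices, the tree arc comes first and the cycle arc second. Finally, extend each root by a path of $\Lambda$ arcs to a sink, where $\Lambda$ is one more than the number of arcs created so far. Let $H$ be the sum over the axes of the length of a route from a leaf to the sink. The digraph has $O((L+2^h)h)$ arcs.

\emph{A solution for each point.} Give one seat to each of $j_{1,x_1},\dots,j_{B,x_B}$. The $B$ routes from these leaves, together with the cycles of the boxes containing $x$, satisfy~\eqref{eq:rule}. They have $H+B\cdot\mathrm{depth}(x)$ arcs.

\emph{No other solution is as good.} Let $\bt$ and $A$ be optimal. The surplus $\mathrm{in}_A(j)+t_j-\mathrm{out}_A(j)$ is nonnegative at every vertex, and the surpluses sum to at most $B$. If $A$ contains an arc of a route, then by~\eqref{eq:rule} it contains the rest of that route. If some sink were not reached, we would have $|A|<B\Lambda\le H$. So all $B$ sinks are reached, and every other vertex has surplus zero. Vertices where two branches merge have out-degree one. Hence, on each axis $k$, the set $A$ contains a single path, which is a final segment of the route from some leaf $j_{k,x_k}$.

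If $A$ contains the whole cycle of $Q$, then every $(Q,k)$ lies on these paths, so $x\in Q$. Suppose that $A$ contains only part of the cycle. Then at some $(Q,k)$ it contains the entering cycle arc but not the leaving one. The surplus there is zero, so the path of axis $k$ starts at $(Q,k)$ and misses at least $B$ arcs of its route. The partial cycle has at most $B-1$ arcs, and each axis is charged in this way by at most one box.

It follows that $|A|\le H+B\cdot\mathrm{depth}(x)$, with equality only if every path starts at its leaf. By optimality, equality holds and $x$ has maximum depth. Each of the $B$ leaves then has an extra seat, which determines $\bt$.
\end{proof}

\end{document}
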